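\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\br}{\mathbf{r}}
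\newcommand{\bx}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\us}{\underline{s}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\bigo}{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\Log}{Log}

\title{A short proof of the functional CLT\\ for general sample covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\bB_n=n^{-1}\bT_p^{1/2}\bX_n\bX_n^*\bT_p^{1/2}$, where $\bX_n$ is $p\times n$ with i.i.d.\ standardized entries, $p/n$ has a finite limit, and $\bT_p\ge 0$ is nonrandom with bounded norm and convergent spectral distribution. We give a short proof of the central limit theorem of Cui, Liu, Hu and Bai for linear spectral statistics of $\bB_n$ with $C^3$ test functions and Mar\v{c}enko--Pastur centering. As in their theorem, either the model is real or $\E x_{ij}^2=0$, and two Hadamard traces built from $\bT_p$ are assumed to converge. Uniform integrability of $|x_{ij}|^4$ replaces their eighth moment, and $p<n$ is not needed. The bias is bounded by comparing two independent copies of $\bB_n$ with one matrix of twice the size. A single resolvent identity then yields normality, the mean and the covariance. Rates of convergence in the central limit theorem are not considered.
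\end{abstract}

\section{Introduction}

\subsection{Main results}

Many statistics of multivariate analysis are linear spectral statistics (LSSs) of a sample covariance matrix. In high dimension they are calibrated by the central limit theorem (CLT) of \citet{BS04} and its extensions. \citet[Theorem 1.1]{CLHB} state such a CLT for a general population matrix and test functions of class $C^3$. We prove that theorem by a short argument, which uses neither an earlier CLT for random matrices nor a convergence rate for their spectral distributions.

The model is
\[
\bB_n=\frac1n\bT_p^{1/2}\bX_n\bX_n^*\bT_p^{1/2},\qquad \bX_n=(x_{ij})_{p\times n}.
\]
Write $F^{\bA}$ for the empirical spectral distribution of a Hermitian matrix $\bA$, and $s_\nu(z)=\int(\lambda-z)^{-1}d\nu(\lambda)$ for the Stieltjes transform of a measure $\nu$. Put $y_n=p/n$ and $H_p=F^{\bT_p}$.

The first order behavior is given by the theorem of \citet{MP67} and \citet{Sil95}. If the entries are i.i.d.\ with a fixed standardized law, $y_n\to y>0$ and $H_p\to H$ weakly, then $F^{\bB_n}$ converges weakly, almost surely, to a nonrandom law $F^{y,H}$. Moreover, $(1-y)\delta_0+yF^{y,H}$ is a probability measure on $[0,\infty)$, and for $z\in\mathbb C^+$ its Stieltjes transform $\us^0=\us^0(z)$ is the only solution in $\mathbb C^+$ of
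\begin{equation}\label{MP}
z=-\frac1{\us^0}+y\int\frac{t\,dH(t)}{1+t\us^0}.
\end{equation}
For $y=0$ we set $\us^0=-1/z$. Let $\us_n^0$ be the same function for the parameters $(y_n,H_p)$. We study the centered LSS
\[
\int f\,dG_n=\tr f(\bB_n)-p\int f\,dF^{y_n,H_p},\qquad G_n=p\,(F^{\bB_n}-F^{y_n,H_p}),
\]
under the following hypotheses.

\begin{assumption}\label{A1}
For each $n$ the entries $x_{ij}$ are i.i.d., with $\E x_{11}=0$ and $\E|x_{11}|^2=1$. Their law may depend on $n$, but $|x_{11}|^4$ is uniformly integrable, and $\alpha_x=|\E x_{11}^2|^2$ and $\beta_x=\E|x_{11}|^4-\alpha_x-2$ do not depend on $n$.
\end{assumption}

\begin{assumption}\label{A2}
$p,n\to\infty$ and $y_n\to y\in[0,\infty)$.
\end{assumption}

\begin{assumption}\label{A3}
The matrices $\bT_p$ are nonrandom, Hermitian and nonnegative definite, $\sup_p\|\bT_p\|<\infty$, and $H_p\to H$ weakly.
\end{assumption}

\begin{assumption}\label{A4}
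The functions $f_1,\dots,f_k:\calU\to\mathbb C$ are of class $C^3$ on an open interval $\calU$ containing
\[
\calI=\Big[\liminf_p\lambda_{\min}^{\bT_p}\,I_{(0,1)}(y)(1-\sqrt y)^2,\ \limsup_p\lambda_{\max}^{\bT_p}\,(1+\sqrt y)^2\Big].
\]
\end{assumption}

\begin{assumption}\label{A5}
Either $\bT_p$ and $\bX_n$ are real, so that $\alpha_x=1$, or $\alpha_x=0$.
\end{assumption}

\begin{assumption}\label{A6}
For nonreal $z,z_1,z_2$, with $\circ$ denoting the Hadamard product,
\begin{align*}
p^{-1}\tr\big[(\bT_p(\bI+\us_n^0(z_1)\bT_p)^{-1})\circ(\bT_p(\bI+\us_n^0(z_2)\bT_p)^{-1})\big]&\to h_1(z_1,z_2),\\
p^{-1}\tr\big[(\bT_p(\bI+\us_n^0(z)\bT_p)^{-2})\circ(\bT_p(\bI+\us_n^0(z)\bT_p)^{-1})\big]&\to h_2(z).
\end{align*}
\end{assumption}

\begin{remark}
These are the hypotheses of \citet{CLHB}, except that they also ask for a common finite eighth moment and for $y_n<1$. For a fixed law, Assumption \ref{A1} only requires a finite fourth moment. The statistics $\int f_j\,dG_n$ are defined with probability tending to one, by Lemma \ref{edge}.
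\end{remark}

Define
\[
a(z_1,z_2)=y\,\us^0(z_1)\us^0(z_2)\int\frac{t^2\,dH(t)}{(1+t\us^0(z_1))(1+t\us^0(z_2))}.
\]

\begin{theorem}\label{main}
Under Assumptions \ref{A1}--\ref{A6}, the vector $(\int f_1\,dG_n,\dots,\int f_k\,dG_n)$ converges in distribution to a Gaussian vector $(X_{f_1},\dots,X_{f_k})$, with
\begin{align}
\E X_f={}&-\frac{\alpha_x}{2\pi i}\oint_{\calC}f(z)\frac{y\int\us^0(z)^3t^2(1+t\us^0(z))^{-3}dH(t)}{(1-a(z,z))^2}\,dz
-\frac{\beta_x}{2\pi i}\oint_{\calC}f(z)\frac{y\,\us^0(z)^3h_2(z)}{1-a(z,z)}\,dz\label{mean}
\end{align}
and
\begin{align}
\Cov(X_f,X_g)={}&-\frac{1+\alpha_x}{4\pi^2}\oint_{\calC_1}\oint_{\calC_2}f'(z_1)g'(z_2)\int_0^1\frac{a(z_1,z_2)}{1-ta(z_1,z_2)}\,dt\,dz_2\,dz_1\notag\\
&-\frac{y\beta_x}{4\pi^2}\oint_{\calC_1}\oint_{\calC_2}f'(z_1)g'(z_2)\,\us^0(z_1)\us^0(z_2)h_1(z_1,z_2)\,dz_2\,dz_1.\label{cov}
\end{align}
The contours are simple, positively oriented and surround $\calI$. The formulas hold literally when $f$ and $g$ are analytic on and inside the contours. In general they stand for their limits along polynomials converging to $f$ and $g$ in $C^3(J)$, where $J\subset\calU$ is a compact interval with $\calI$ in its interior. These limits exist and do not depend on the choices made.
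\end{theorem}

\begin{remark}
The two cases of Assumption \ref{A5} give parts (i) and (ii) of Theorem 1.1 in \citet{CLHB}. The covariance is bilinear, and $X_{\bar f}=\overline{X_f}$. Two points in their statement need comment.

First, a $C^3$ function has no values on $\calC$, so the integrals need a definition. Those authors pass to the limit along Bernstein polynomials. These cannot converge uniformly on $\calC$ unless $f$ is analytic, but they do converge in $C^3(J)$. Our definition therefore gives the intended quantity.

Second, the first term of \eqref{mean} is printed there with a plus sign, although their proof ends with a minus sign. The minus sign is correct: for real Gaussian entries and $\bT_p=\bI$, one has $\E\int\lambda^2dG_n=y_n$.
\end{remark}

The passage to $C^3$ functions rests on a bound that holds for all $p$ and $n$. For $f\in C^3(\mathbb R)$ put $\|f\|_*=\sum_{j=0}^3(\|f^{(j)}\|_\infty+\|f^{(j)}\|_2)$.

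\begin{proposition}\label{bound}
Let the entries be i.i.d.\ and standardized, with a finite fourth moment, and let $\bT_p\ge0$ be nonrandom. If $\|f\|_*<\infty$, then
\[
\E\Big|\int f\,dG_n\Big|^2\le K\|f\|_*^2,
\]
where $K$ depends only on upper bounds for $p/n$, $\|\bT_p\|$ and $\E|x_{11}|^4$.
\end{proposition}

\begin{remark}
\citet{CLHB} also state a second theorem, a rate in Kolmogorov distance under ten moments. We do not prove it here. It needs an additional nondegeneracy hypothesis. Indeed, for real Gaussian entries, $\bT_p=\operatorname{diag}(1,0,\dots,0)$ and $f(\lambda)=(\lambda-1)^2$, the LSS is a constant plus $(\chi_n^2/n-1)^2$, which no affine normalization makes asymptotically standard normal.
\end{remark}

\subsection{Literature review}

For analytic test functions the CLT is due to \citet{BS04} when $\beta_x=0$. \citet{PZ08} added the fourth cumulant terms under a condition on $\bT_p$. Recently \citet{RHYC} treated separable models, again for analytic functions.

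For $\bT_p=\bI$, nonanalytic functions were handled by \citet{LP09}, \citet{BWZ10} and \citet{Shc11}. Shcherbina reaches the Sobolev class $H^{3/2+\epsilon}$ for the LSS centered at its expectation, and \citet{GLPP} carry her method over to sums of independent rank one matrices. For general $\bT_p$, \citet{NY16} obtain Gaussian fluctuations around the expectation for $f\in C^3$, but they need $f\in C^{18}$ to treat the bias $\E\int f\,dG_n$. The bias is thus the part of Theorem \ref{main} that these works leave open. The argument of \citet{CLHB} combines Bernstein polynomials, the convergence rate of \citet{BHZ12}, a martingale CLT and a separate expansion of the mean.

Several ideas below are borrowed. The variance estimate of Section \ref{secrandom}, the use of the Poisson kernel and the final density argument are adapted from \citet{Shc11}. Proving a CLT through a differential equation for the characteristic function goes back to \citet{Tik80}, and our use of it is closest to \citet{LP09}, \citet{Shc11} and \citet{GLPP}. Our evaluation of a trace with two resolvents simplifies a device of \citet{CLHB}.

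Comparing a system with two independent parts of it is the idea of \citet{GT02} for spin glasses. We carry it out by Lindeberg replacement; see \citet{Cha06} for that method in random matrix theory. The enlarged population matrix $\bI_k\otimes\bT_p$ is the meta-model of \citet[Section 2.6]{NY16}. Related interpolations, between Gaussian matrices and their free limits, appear in \citet{CGP22} and \citet{BBvH23}. The resulting bound on the bias appears to be new.

\subsection{Organization}

Section \ref{secpoisson} decomposes a test function into Poisson integrals. Section \ref{secmain} deduces Theorem \ref{main} from Proposition \ref{bound}. Section \ref{secbound}, which does not use Section \ref{secmain}, proves the proposition. Three standard facts are gathered in Section \ref{seclemmas}.

\subsection{Notation and conventions}

We write $\bT=\bT_p$, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The branches $\Arg$ and $\Log$ are the principal ones, and $\partial_1,\partial_2$ are the derivatives in the first and second variable. Constants $K$ may change from line to line. In Section \ref{secbound} they depend only on the bounds listed in Proposition \ref{bound}. In Section \ref{secmain} they may depend on anything that is held fixed as $n\to\infty$.

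Let $\br_j$ be the $j$th column of $n^{-1/2}\bT^{1/2}\bX_n$, so that $\bB_n=\sum_j\br_j\br_j^*$. Let $\E^{(j)}$ denote integration over $\br_j$ alone. For nonreal $z$ put
\begin{gather*}
\bR=(\bB_n-z)^{-1},\qquad \bR_j=(\bB_n-\br_j\br_j^*-z)^{-1},\\
u_j=1+\br_j^*\bR_j\br_j,\qquad \tilde u_j=\E^{(j)}u_j,\qquad \beta_j=1/u_j,\qquad\tilde\beta_j=1/\tilde u_j.
\end{gather*}
The Sherman--Morrison formula gives
\begin{equation}\label{SM}
\bR\br_j=\beta_j\bR_j\br_j,\qquad \br_j^*\bR=\beta_j\br_j^*\bR_j,\qquad \bR_j-\bR=\beta_j\bR_j\br_j\br_j^*\bR_j.
\end{equation}
We write $\Var Z=\E|Z-\E Z|^2$. The Efron--Stein inequality is used in the form $\Var Z\le\sum_j\E|Z-Z_j|^2$, where $Z$ and $Z_j$ are functions of the independent columns and $Z_j$ does not involve $\br_j$.

\subsection{Contribution and proof strategy}

The proof has two steps.

\emph{$\bullet$ The bias, by doubling.} The direct sum of two independent copies of $\bB_n$ is a sum of $2n$ independent rank one matrices. So is the model with parameters $(2p,2n,\bT\oplus\bT)$. We turn one into the other two columns at a time. The first order error vanishes by symmetry, so the expected LSS changes by $\bigo(1)$ in total. Under repeated doubling the normalized errors form a geometric series, and the limit is the centering $p\int f\,dF^{y_n,H_p}$. The stability of equation \eqref{MP} is never analyzed.

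\emph{$\bullet$ The limit law, from one identity.} By Proposition \ref{bound} it suffices to treat finitely many resolvents at fixed nonreal points. There we multiply the exact identity \eqref{identity} by a complex exponential of the statistic and expand to first order in one column. This one computation gives normality, the mean and the covariance, in the real and complex cases together. It needs no martingale CLT and no resolvent estimates on a contour crossing the real axis.

Only two results on random matrices are quoted: the convergence $F^{\bB_n}\to F^{y,H}$ and the limits of the extreme eigenvalues. The second serves only to locate the spectrum near $\calI$.

\section{Poisson kernel approximations}\label{secpoisson}

Let $P_v(x)=v/(\pi(x^2+v^2))$. With the convention $\hat f(\xi)=\int f(x)e^{-ix\xi}dx$, we have $\hat P_v(\xi)=e^{-v|\xi|}$. The following is a form of the Littlewood--Paley decomposition.

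\begin{lemma}\label{LP}
If $\|f\|_*<\infty$, then $f=\sum_vP_v*\phi_v$ uniformly on $\mathbb R$, where $v$ runs over $1,\frac12,\frac14,\dots$ and
\[
\|\phi_v\|_2+\|\phi_v\|_\infty+v\|\phi_v'\|_\infty\le Kv^3\|f\|_*
\]
with an absolute constant $K$.
\end{lemma}

\begin{proof}
Take $\psi\in C_c^\infty(\mathbb R)$ equal to $1$ near $0$, and define $\kappa_0$ and $\kappa$ by
\[
\hat\kappa_0(\xi)=e^{|\xi|}\psi(\xi),\qquad \hat\kappa(\xi)=e^{|\xi|}\,\frac{\psi(\xi)-\psi(2\xi)}{(i\xi)^3}.
\]
Then $\kappa$ is a Schwartz function, and $\kappa_0\in L^1$ because $\hat\kappa_0\in H^1$. Put $\phi_1=\kappa_0*f$, and $\phi_v=v^2\kappa(\cdot/v)*f'''$ for $v<1$. Young's inequality gives the bounds. The sum of $P_v*\phi_v$ over $v\ge v_0$ has Fourier transform $\psi(v_0\xi)\hat f(\xi)$. It is the convolution of $f$ with an approximate identity, so it tends to $f$ uniformly.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{secmain}

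\subsection{Deterministic equivalents}

Write $m=\us_n^0(z)$ and $b=-zm$, and define the commuting nonrandom matrices
\[
\bPi=(b\bT-z)^{-1},\qquad \bS=m\bT(\bI+m\bT)^{-1}=b\bT\bPi=\bI+z\bPi,\qquad \bQ=-\frac{zm'}{m}\bPi.
\]
The scalar in $\bQ$ is chosen so that $\bQ\bS=\bS'$. Since $m$ is the Stieltjes transform of a probability measure on $[0,\infty)$, for $v=\Im z>0$ we have $|m|\le1/v$, $|m'|\le|m|/v$ and $\Im b\le0$, whence $\|\bPi\|\le1/v$. So $b,\bPi,\bS,\bQ$ are bounded on compact subsets of $\mathbb C\setminus\mathbb R$, uniformly in $n$. By Lemma \ref{nev}, the same holds for $\beta_j$, $\tilde\beta_j$ and $1/\E u_j$. Put
\[
a_n(z,w)=n^{-1}\tr\bS(z)\bS(w),\qquad d_n(z,w)=n^{-1}\tr[\bS(z)\circ\bS(w)].
\]
Equation \eqref{MP} for $m$, and the difference of its instances at $z$ and $w$, read
\begin{equation}\label{MP2}
n^{-1}\tr\bS=1+zm,\qquad z-w=\frac{m(z)-m(w)}{m(z)m(w)}\,(1-a_n(z,w)).
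\end{equation}

\begin{lemma}\label{analytic}
Let $\Omega=(\mathbb C\cup\{\infty\})\setminus\calI$. The functions $a$ and $d(z,w)=y\,\us^0(z)\us^0(w)h_1(z,w)$ extend analytically to $\Omega^2$ and vanish when $z$ or $w$ is $\infty$. Moreover $|a|<1$, and $a_n\to a$, $d_n\to d$ locally uniformly on $\Omega^2$.
\end{lemma}

\begin{proof}
Taking $w=\bar z$ in \eqref{MP2} gives $n^{-1}\|\bS(z)\|_F^2<1$ for nonreal $z$. Off the support of $F^{y_n,H_p}$, the function $\bS$ is therefore meromorphic and bounded, hence analytic. Also $\bS(\infty)=0$, and $|a_n|,|d_n|\le1$ by the Cauchy--Schwarz inequality.

By Lemma \ref{edge}, the supports eventually lie in any neighborhood of $\calI$. Thus every limit point of $\us_n^0$ is the Stieltjes transform of a probability measure and solves \eqref{MP}, so $\us_n^0\to\us^0$. Hence $a_n\to a$ and $d_n\to d$ at nonreal points. Vitali's theorem and the maximum principle give the rest. (For the same reason, it would suffice to impose Assumption \ref{A6} on the contours.)
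\end{proof}

Define
\[
L=-(1+\alpha_x)\Log(1-a)+\beta_xd,\qquad \ell(z)=\alpha_x\frac{\partial_1a(z,z)}{1-a(z,z)}+\beta_x\partial_1d(z,z).
\]
We have $\bS'=m'\bT(\bI+m\bT)^{-2}$, and $m'=m^2/(1-a_n(z,z))$ by \eqref{MP2}. Letting $n\to\infty$ gives
\[
\partial_1a(z,z)=\frac{y\int(\us^0)^3t^2(1+t\us^0)^{-3}dH(t)}{1-a(z,z)},\qquad \partial_1d(z,z)=\frac{y(\us^0)^3h_2(z)}{1-a(z,z)}.
\]
For analytic $f$ and $g$, after an integration by parts in \eqref{cov}, the right sides of \eqref{mean} and \eqref{cov} are therefore
\begin{equation}\label{short}
-\frac1{2\pi i}\oint_{\calC}f(z)\ell(z)\,dz\quad\text{and}\quad-\frac1{4\pi^2}\oint_{\calC_1}\oint_{\calC_2}f(z)g(w)\,\partial_1\partial_2L(z,w)\,dw\,dz.
\end{equation}

Now let $M_n(z)=\int(\lambda-z)^{-1}dG_n(\lambda)$. Proposition \ref{bound} gives
\begin{equation}\label{Mbound}
\sup_n\E|M_n(z)|^2<\infty\qquad(z\notin\mathbb R).
\end{equation}
By \eqref{MP2}, $\tr\bPi=nm+(n-p)/z$, which is the Stieltjes transform of $pF^{y_n,H_p}$. By \eqref{SM}, $\sum_j\beta_j=n-\tr\bB_n\bR=n-p-z\tr\bR$. Together with the resolvent identity, this gives
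\begin{equation}\label{basic}
M_n=\tr(\bR-\bPi),\qquad \sum_j\beta_j=nb-zM_n,\qquad \bR-\bPi=\bPi(b\bT-\bB_n)\bR.
\end{equation}

We write $Y\approx Z$ if $\E|Y-Z|^2\to0$. Suppose that $Y(w)$ and $Z(w)$ are analytic off the real axis and bounded there by nonrandom constants, locally uniformly in $w$ and uniformly in $n$. If $Y(w)\approx Z(w)$ for all $w\ne z$, then Cauchy's formula on a small circle and dominated convergence give the same relation at $w=z$, and also $Y'(w)\approx Z'(w)$ for every nonreal $w$. We use this twice below.

\begin{lemma}\label{first}
Fix nonreal $z,w$, and let $\bQ=\bQ(z)$. Then
\begin{itemize}
\item[(a)] $\beta_1\approx\tilde\beta_1\approx b$;
\item[(b)] $\xi^*\bR\zeta\approx\xi^*\bR_1\zeta\approx\xi^*\bPi\zeta$, uniformly over nonrandom unit vectors $\xi,\zeta$;
\item[(c)] $\displaystyle\Psi(w):=\frac{b(z)b(w)}n\tr\bT\bR_1(z)\bQ\bT\bR_1(w)\approx\frac{\partial_1a(z,w)}{1-a(z,w)}$.
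\end{itemize}
\end{lemma}

\begin{proof}
Lemma \ref{quad}(i) gives $\E|\xi^*\br_j|^4\le Kn^{-2}$. By \eqref{SM}, $\E|\xi^*(\bR-\bR_j)\zeta|^2\le Kn^{-2}$, so the Efron--Stein inequality yields $\xi^*\bR\zeta\approx\xi^*\bR_1\zeta\approx\E\,\xi^*\bR_1\zeta$ uniformly. Averaging over a basis gives $\tilde u_1\approx\E u_1$, and Lemma \ref{quad}(i) gives $u_1\approx\tilde u_1$. The reciprocals of these three quantities are bounded, so $\beta_1\approx\tilde\beta_1\approx\E\beta_1$. By \eqref{Mbound} and \eqref{basic}, $\E\beta_1=b+\bigo(1/n)$. This proves (a). Then (b) follows from
\[
\E\,\xi^*(\bR-\bPi)\zeta=b\,\E\,\xi^*\bPi\bT(\bR-\bR_1)\zeta-n\,\E\big[(\beta_1-b)(\xi^*\bPi\br_1)(\br_1^*\bR_1\zeta)\big]\to0,
\]
where we used \eqref{basic}, \eqref{SM} and H\"older's inequality.

For (c) we may assume $w\ne z$. Multiply $\bR(w)\bB_n\bR(z)=(z\bR(z)-w\bR(w))/(z-w)$ by $\bQ\bT$, take traces, and use \eqref{SM}:
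\[
\frac1n\sum_j\beta_j(z)\beta_j(w)\,\br_j^*\bR_j(z)\bQ\bT\bR_j(w)\br_j=\frac1n\tr\bQ\bT\,\frac{z\bR(z)-w\bR(w)}{z-w}.
\]
The left side is $\approx\Psi(w)$, by (a), Lemma \ref{quad}(i), and the fact that $\bR_j-\bR_1$ has bounded norm and rank at most two. By (b) and \eqref{MP2}, the right side is
\[
\approx\frac1n\tr\bQ\bT\,\frac{\bS(z)-\bS(w)}{z-w}=\frac{n^{-1}\tr\bQ\bS(z)\bS(w)}{1-a_n(z,w)}=\frac{\partial_1a_n(z,w)}{1-a_n(z,w)}.
\]
Lemma \ref{analytic} completes the proof.
\end{proof}

\subsection{CLT for the Stieltjes transform}

Let $\calR$ be the real vector space of finite sums $q(\lambda)=\sum_lc_l(\lambda-z_l)^{-1}$, where the $z_l$ are nonreal and the family of pairs $(c_l,z_l)$ is closed under conjugation. Define a linear form $\mu$ and a symmetric bilinear form $\sigma$ on $\calR$ by
\[
\mu(q)=\sum_lc_l\,\ell(z_l),\qquad \sigma(q,q)=\sum_{l,l'}c_lc_{l'}\,\partial_1\partial_2L(z_l,z_{l'}).
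\]

\begin{proposition}\label{rational}
For $q\in\calR$, the real variable $W=\int q\,dG_n=\sum_lc_lM_n(z_l)$ converges in distribution to $\mathcal N(\mu(q),\sigma(q,q))$.
\end{proposition}

\begin{proof}
Fix $t\in\mathbb R$, put $\Phi_n(t)=\E e^{itW}$, and let $z$ be one of the $z_l$.

\emph{Step 1: the identity.} By \eqref{SM} and \eqref{basic},
\begin{equation}\label{identity}
\sum_j\beta_j\Big(\frac1n\tr\bQ\bT\bR-\br_j^*\bR_j\bQ\br_j\Big)=\Big(b-\frac{zM_n}n\Big)\tr\bQ\bT\bR-\tr\bQ\bB_n\bR=\theta M_n,
\end{equation}
where $\theta=-zm'/m-zn^{-1}\tr\bQ\bT\bR$. Since $\bQ\bT\bPi=\bS'/b$, Lemma \ref{first}(b) and \eqref{MP2} give
\[
\theta\approx-\frac{zm'}m+\frac{(1+zm)'}m=1.
\]
Put $\delta=\br_1^*\bR_1\bQ\br_1-n^{-1}\tr\bQ\bT\bR_1$. By \eqref{SM}, $n$ times the first summand in \eqref{identity} equals
\[
-\beta_1^2\,\br_1^*\bR_1\bQ\bT\bR_1\br_1-n\beta_1\delta\approx-\Psi(z)-n\beta_1\delta.
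\]
Multiply \eqref{identity} by $e^{itW}$ and take expectations. The columns are exchangeable, so \eqref{Mbound} and Lemma \ref{first}(c) give
\begin{equation}\label{step1}
\E\big[M_n(z)e^{itW}\big]=-\frac{\partial_1a(z,z)}{1-a(z,z)}\Phi_n(t)-n\,\E\big[e^{itW}\beta_1\delta\big]+o(1).
\end{equation}

\emph{Step 2: expansion in the first column.} Let $\varepsilon(w)=u_1(w)/\tilde u_1(w)-1$. Since $\tr\bR=\tr\bR_1-u_1'/u_1$, we have
\[
\beta_1=\frac{\tilde\beta_1}{1+\varepsilon(z)},\qquad W=\widetilde W-\sum_lc_l\frac{\varepsilon'(z_l)}{1+\varepsilon(z_l)},
\]
where $\widetilde W$ is real and does not involve $\br_1$. Let $\rho$ be the largest of the numbers $|\varepsilon(z_l)|$ and $|\varepsilon'(z_l)|$. Then
\[
e^{itW}\beta_1=e^{it\widetilde W}\tilde\beta_1\Big(1-\varepsilon(z)-it\sum_lc_l\varepsilon'(z_l)\Big)+\bigo\big(\min(\rho,\rho^2)\big).
\]
For $\rho\le1/2$ this is Taylor's formula, and for $\rho>1/2$ it holds because $\beta_1$ and $\tilde\beta_1$ are bounded.

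Given the other columns, each of $\delta$, $\varepsilon(z_l)$ and $\varepsilon'(z_l)$ is a centered quadratic form in $\br_1$ with a bounded matrix. By Lemma \ref{quad},
\[
n\,\E\big[|\delta|\min(\rho,\rho^2)\big]\le\big(n\E|\delta|^2\big)^{1/2}\big(n\E\min(\rho^2,\rho^4)\big)^{1/2}\to0.
\]
Put $\Gamma(w)=n\tilde\beta_1(z)\,\E^{(1)}[\delta\,\varepsilon(w)]$. As $\E^{(1)}\delta=0$, we obtain
\begin{equation}\label{step2}
-n\,\E\big[e^{itW}\beta_1\delta\big]=\E\Big[e^{it\widetilde W}\Big(\Gamma(z)+it\sum_lc_l\Gamma'(z_l)\Big)\Big]+o(1).
\end{equation}

To compute $\Gamma$, apply \eqref{quadcov} to $\bA=\bT^{1/2}\bR_1(z)\bQ\bT^{1/2}$ and $\bC=\bT^{1/2}\bR_1(w)\bT^{1/2}$. By Assumption \ref{A5}, either $\bC^\top=\bC$ or $\alpha_x=0$. Hence, by Lemma \ref{first},
\begin{align*}
\Gamma(w)&=\frac{\tilde\beta_1(z)\tilde\beta_1(w)}n\big[(1+\alpha_x)\tr\bA\bC+\beta_x\tr(\bA\circ\bC)\big]\\
&\approx(1+\alpha_x)\Psi(w)+\frac{\beta_x}n\tr[\bS'(z)\circ\bS(w)]\approx\partial_1L(z,w).
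\end{align*}
It follows that $\Gamma'(w)\approx\partial_1\partial_2L(z,w)$ as well.

\emph{Step 3: the differential equation.} Since $W-\widetilde W\to0$ in probability, \eqref{step1} and \eqref{step2} give
\[
\E\big[M_n(z)e^{itW}\big]=\Big(\ell(z)+it\sum_lc_l\,\partial_1\partial_2L(z,z_l)\Big)\Phi_n(t)+o(1).
\]
Summing over $z=z_{l'}$ with weights $ic_{l'}$, we find
\[
\Phi_n'(t)=\big(i\mu(q)-t\sigma(q,q)\big)\Phi_n(t)+o(1).
\]
The error is bounded on compact sets of $t$, because $|\Phi_n'|\le\E|W|\le K$. Multiply by $\exp(-it\mu(q)+t^2\sigma(q,q)/2)$ and integrate from $0$. Dominated convergence gives $\Phi_n(t)\to\exp(it\mu(q)-t^2\sigma(q,q)/2)$. L\'evy's continuity theorem proves the claim, including the facts that $\mu(q)$ is real and $\sigma(q,q)\ge0$.
\end{proof}

\subsection{From the Stieltjes transform to the LSS}

Let $J$ be as in Theorem \ref{main}, and let $\chi$ be smooth, supported in the interior of $J$, and equal to $1$ near $\calI$. For $f\in C^3(J)$ put $W_n(f)=\int\chi f\,dG_n$. By Lemma \ref{edge}, $W_n(f)=\int f\,dG_n$ with probability tending to one. By Proposition \ref{bound},
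\begin{equation}\label{equi}
\E|W_n(f)|^2\le K\|f\|_{C^3(J)}^2.
\end{equation}
Proposition \ref{rational} and Fatou's lemma now give $\mu(q)^2+\sigma(q,q)\le K\|q\|_{C^3(J)}^2$ for $q\in\calR$.

A function analytic near $J$ is the limit in $C^3(J)$ of Riemann sums of its Cauchy integral, and the nodes can be taken nonreal. Polynomials are dense in $C^3(J)$, so $\calR$ is dense among the real functions of $C^3(J)$. Thus $\mu$ and $\sigma$ extend continuously to these functions. For real $f$ and $q\in\calR$, \eqref{equi} gives
\[
\big|\E e^{iW_n(f)}-\E e^{iW_n(q)}\big|\le K\|f-q\|_{C^3(J)}.
\]
Letting $n\to\infty$ and then $q\to f$, we obtain $\E e^{iW_n(f)}\to\exp(i\mu(f)-\sigma(f,f)/2)$. Apply this to real linear combinations of the real and imaginary parts of $f_1,\dots,f_k$. It follows that the joint limit is Gaussian, with mean $\mu$ and covariance $\sigma$, both extended complex linearly.

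It remains to identify $\mu$ and $\sigma$ with \eqref{short}. Let $f(\lambda)=(\lambda-z_0)^{-1}$ and $g(\lambda)=(\lambda-w_0)^{-1}$, with nonreal poles outside the contours. The functions $\ell$ and $\partial_1\partial_2L$ are analytic in $\Omega$ in each variable and vanish at $\infty$. By Cauchy's formula for the exterior of a contour, the expressions \eqref{short} equal $\ell(z_0)=\mu(f)$ and $\partial_1\partial_2L(z_0,w_0)=\sigma(f,g)$. Riemann sums over slightly larger contours extend these equalities to analytic $f$ and $g$. Here we may shrink $J$, since the limit law does not depend on it. In particular the equalities hold for polynomials, and the continuity of $\mu$ and $\sigma$ gives the general case. This proves Theorem \ref{main}.\qed

\section{Proof of Proposition \ref{bound}}\label{secbound}

We bound the variance and the expectation of $\int f\,dG_n$ in turn. Throughout, $z=x+iv$ with $0<v\le1$, and $\phi_v$ is as in Lemma \ref{LP}.

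\subsection{Random part}\label{secrandom}

For later use we let the columns have different covariances. A \emph{column of type $\bSig$} is a vector $n^{-1/2}\bSig^{1/2}\bx$, where the entries of $\bx$ are independent copies of $x_{11}$. Here $\bSig\ge0$ is nonrandom, has order at most $2p$, and satisfies $\|\bSig\|\le\|\bT\|$.

\begin{lemma}\label{var}
Let $\bA=\sum_j\br_j\br_j^*$ be a sum over at most $2n$ independent columns of types $\bSig_j$. For nonrandom $\bC$,
\[
\int_{\mathbb R}\Var\big(\tr\bC(\bA-z)^{-1}\big)\,dx\le K\|\bC\|^2v^{-3}.
\]
\end{lemma}

\begin{proof}
Let $\|\bC\|=1$, and define $\bR,\bR_j,u_j,\tilde u_j$ with $\bA$ in place of $\bB_n$. By \eqref{SM}, $\tr\bC(\bR_j-\bR)=g_j/u_j$, where $g_j=\br_j^*\bR_j\bC\bR_j\br_j$. Note that $|g_j|\le\|\bR_j\br_j\|^2=\Im u_j/v$, so $|g_j/u_j|\le1/v$. With $\tilde g_j=\E^{(j)}g_j$,
\[
\frac{g_j}{u_j}-\frac{\tilde g_j}{\tilde u_j}=\frac1{\tilde u_j}\Big(g_j-\tilde g_j-\frac{g_j}{u_j}(u_j-\tilde u_j)\Big).
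\]
Lemma \ref{quad}(i) gives
\begin{equation}\label{ward}
\E^{(j)}|u_j-\tilde u_j|^2+v^2\,\E^{(j)}|g_j-\tilde g_j|^2\le\frac K{n^2}\|\bSig_j^{1/2}\bR_j\|_F^2=\frac{K\,\Im\tilde u_j}{nv}.
\end{equation}
By the Efron--Stein inequality,
\[
\Var(\tr\bC\bR)\le\frac K{nv^3}\sum_j\E\frac{\Im\tilde u_j}{|\tilde u_j|^2}.
\]
By Lemma \ref{nev}, the $j$th term of the sum has integral $\pi n^{-1}\tr\bSig_j\le K$ in $x$.
\end{proof}

We have $\tr(P_v*\phi_v)(\bB_n)=\pi^{-1}\int\phi_v(x)\,\Im\tr(\bB_n-z)^{-1}dx$. By the Cauchy--Schwarz inequality and Lemma \ref{var}, its standard deviation is at most $K\|\phi_v\|_2v^{-3/2}\le Kv^{3/2}\|f\|_*$. Summing over $v$ gives
\begin{equation}\label{varbound}
\Var\Big(\int f\,dG_n\Big)\le K\|f\|_*^2.
\end{equation}

\subsection{Nonrandom part}

Keep $n$, $p$ and the law of the entries fixed. Let $\bB^{[k]}$ be the sample covariance matrix with parameters $(kp,kn,\bI_k\otimes\bT)$, so that $\bB^{[1]}=\bB_n$.

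\begin{lemma}\label{double}
$\big|\E\tr f(\bB^{[2]})-2\,\E\tr f(\bB^{[1]})\big|\le K\|f\|_*$.
\end{lemma}

\begin{proof}
\emph{Step 1: the replacement scheme.} Put
\[
\bSig_1=\bT\oplus\mathbf 0,\qquad\bSig_2=\mathbf 0\oplus\bT,\qquad\bSig_0=\tfrac12(\bSig_1+\bSig_2).
\]
Consider $2p\times2$ matrices $\bY$ with independent columns. Call $\bY$ \emph{split} if the types of its columns are $\bSig_1$ and $\bSig_2$, and \emph{mixed} if both are $\bSig_0$. A sum of $n$ independent terms $\bY\bY^*$ is the direct sum of two independent copies of $\bB^{[1]}$ if all terms are split. It has the law of $\bB^{[2]}$ if all are mixed. We replace the split terms by mixed ones, one at a time.

At a given step, let $\bA$ be the sum of the other $n-1$ terms, and let $\bR=(\bA-z)^{-1}$. The law of every term, and hence of $\bA$, is invariant under exchanging the two halves of $\mathbb C^{2p}$. Therefore
\[
u=1+n^{-1}\E\tr\bSig_l\bR
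\]
is the same for $l=0,1,2$. For both kinds of $\bY$, the matrix $\bU=\bI_2+\bY^*\bR\bY$ thus satisfies
\begin{equation}\label{U}
\E\bU=u\bI_2,\qquad \E\|\bU-u\bI_2\|_F^2\le\frac{K\,\Im u}{nv}+\frac2{n^2}\sum_{l=0}^2\Var(\tr\bSig_l\bR).
\end{equation}
For the diagonal entries, the bound follows by conditioning on $\bA$ and arguing as in \eqref{ward}. An off-diagonal entry, formed from columns of types $\bSig_l$ and $\bSig_{l'}$, has second moment $n^{-2}\E\|\bSig_l^{1/2}\bR\bSig_{l'}^{1/2}\|_F^2\le K\Im u/(nv)$.

\emph{Step 2: one replacement.} We follow the smoothed counting function $\Theta(\bA)=\sum_j\Arg(\lambda_j^{\bA}-z)$. The eigenvalues $\zeta_1,\zeta_2$ of $\bU$ have the form $1+\xi^*\bR\xi$. Like $u$, they lie in $\mathbb C^+\cup\{1\}$. From $\det(\bA+\bY\bY^*-z)=\det(\bA-z)\det\bU$ we get
\[
\Theta(\bA+\bY\bY^*)-\Theta(\bA)=\Arg\zeta_1+\Arg\zeta_2=2\Arg u+\Arg(\zeta_1/u)+\Arg(\zeta_2/u).
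\]
No multiple of $2\pi$ occurs in the first equality: when $\bY$ is replaced by $s\bY$, both sides are continuous in $s\in[0,1]$ and vanish at $s=0$.

Since $\Arg$ is bounded, the Taylor estimate $|\Arg(1+\omega)-\Im\omega|\le K|\omega|^2$ holds for all $\omega\ne-1$. Apply it to the two eigenvalues of $\bU/u-\bI_2$. Their sum has mean zero by \eqref{U}, so
\[
\big|\E\Theta(\bA+\bY\bY^*)-\E\Theta(\bA)-2\Arg u\big|\le K|u|^{-2}\,\E\|\bU-u\bI_2\|_F^2.
\]
By Lemma \ref{nev}, $\int|u|^{-2}\Im u\,dx\le K$ and $|u|^{-2}\le Kv^{-2}$. By \eqref{U} and Lemma \ref{var}, the integral of the right side in $x$ is therefore at most $K(n^{-1}v^{-1}+n^{-2}v^{-5})$. The quantity $\E\Theta(\bA)+2\Arg u$ is the same for split and mixed $\bY$. Adding up the $n$ replacements, we find that $N_v(x)=\E\Theta(\bB^{[2]})-2\,\E\Theta(\bB^{[1]})$ satisfies
\begin{equation}\label{N}
\int_{\mathbb R}|N_v(x)|\,dx\le K\Big(\frac1v+\frac1{nv^5}\Big).
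\end{equation}

\emph{Step 3: summation over scales.} The signed measure $\nu=2p\,(\E F^{\bB^{[2]}}-\E F^{\bB^{[1]}})$ has mass zero and total variation at most $4p$. We must bound $\int f\,d\nu$. Since $N_v(x)=\int\Arg(\lambda-x-iv)\,d\nu(\lambda)$, we have $N_v'=-\pi P_v*\nu$ and $N_v(\pm\infty)=0$. Integration by parts and \eqref{N} give
\[
\Big|\int P_v*\phi_v\,d\nu\Big|=\frac1\pi\Big|\int\phi_v'N_v\,dx\Big|\le K\|f\|_*\Big(v+\frac1{nv^3}\Big).
\]
The left side is also at most $4p\|\phi_v\|_\infty\le Knv^3\|f\|_*$. Hence
\[
\Big|\int f\,d\nu\Big|\le K\|f\|_*\sum_v\Big[v+\min\Big(nv^3,\frac1{nv^3}\Big)\Big]\le K\|f\|_*,
\]
because the minimum decays geometrically on both sides of $v=n^{-1/3}$.
\end{proof}

The constant in Lemma \ref{double} is unchanged when $\bB^{[1]}$ is replaced by $\bB^{[k]}$. So the numbers $e_k=k^{-1}\E\tr f(\bB^{[k]})$ satisfy $|e_{2k}-e_k|\le K\|f\|_*/k$. Every $\bB^{[k]}$ has dimension ratio $y_n$ and population spectral distribution $H_p$. The theorem of Mar\v{c}enko, Pastur and Silverstein and bounded convergence give $e_k\to p\int f\,dF^{y_n,H_p}$ as $k\to\infty$. Therefore
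\[
\Big|\E\int f\,dG_n\Big|\le\sum_{j\ge0}|e_{2^{j+1}}-e_{2^j}|\le K\|f\|_*.
\]
Together with \eqref{varbound}, this proves Proposition \ref{bound}.\qed

\section{Useful lemmas}\label{seclemmas}

\begin{lemma}\label{nev}
Let $u=1+s_\nu$, where $\nu$ is a positive measure on $[0,\infty)$ of finite mass $c$. For $z=x+iv\in\mathbb C^+$,
\[
\frac1{|u(z)|}\le\min\Big(\frac{|z|}v,\,1+\frac cv\Big),\qquad\int_{\mathbb R}\frac{\Im u(z)}{|u(z)|^2}\,dx=\pi c.
\]
\end{lemma}

\begin{proof}
The bound $|z|/v$ follows from $\Im(zu)\ge v$. The function $g=1-1/u$ is analytic on $\mathbb C^+$, has $\Im g=|u|^{-2}\Im u\ge0$, and satisfies $-ivg(iv)\to c$ as $v\to\infty$. By Nevanlinna's representation theorem, such a function is the Stieltjes transform of a positive measure of mass $c$. Hence $|g|\le c/v$ and $\int\Im g\,dx=\pi c$.
\end{proof}

\begin{lemma}\label{quad}
Let the entries $x_i$ of $\bx$ be independent copies of $x_{11}$, and put $\Delta(\bA)=\bx^*\bA\bx-\tr\bA$ for nonrandom $\bA$.
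\begin{itemize}
\item[(i)] We have $\E|\Delta(\bA)|^2\le K\|\bA\|_F^2$, with $K$ depending only on a bound for $\E|x_{11}|^4$, and
\begin{equation}\label{quadcov}
\E\,\Delta(\bA)\Delta(\bC)=\tr\bA\bC+\alpha_x\tr\bA\bC^\top+\beta_x\tr(\bA\circ\bC).
\end{equation}
\item[(ii)] Under Assumptions \ref{A1} and \ref{A2}, the variable $\varepsilon=\Delta(\bA)/n$ satisfies $n\E\min(|\varepsilon|^2,|\varepsilon|^4)\to0$, uniformly over $p\times p$ matrices $\bA$ of bounded norm.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\Delta(\bA)=\sum_iA_{ii}(|x_i|^2-1)+\sum_{i\ne j}A_{ij}\bar x_ix_j$. By independence,
\[
\E\,\Delta(\bA)\Delta(\bC)=(\E|x_{11}|^4-1)\sum_iA_{ii}C_{ii}+\sum_{i\ne j}A_{ij}(C_{ji}+\alpha_xC_{ij}).
\]
This is \eqref{quadcov}, and $\bC=\bA^*$ gives the bound in (i).

For (ii), fix $c>0$. Let $\varepsilon_2$ be the sum $n^{-1}\sum_iA_{ii}|x_i|^2I(|x_i|>c)$ minus its mean, and let $\varepsilon_1=\varepsilon-\varepsilon_2$. Then $n\E|\varepsilon_2|^2\le K\E|x_{11}|^4I(|x_{11}|>c)$. The inequalities of \citet{Bur73} and Minkowski give $\|\sum_iD_i\|_{L^4}^2\le K\sum_i\|D_i\|_{L^4}^2$ for martingale differences $D_i$. Apply this once to the diagonal part of $\varepsilon_1$. Apply it twice to $\sum_i\bar x_i\sum_{j<i}A_{ij}x_j$, and likewise to the part with $j>i$. The result is $\E|\varepsilon_1|^4\le K_cn^{-4}\|\bA\|_F^4\le K_cn^{-2}$. Since $\min(|\varepsilon|^2,|\varepsilon|^4)\le16|\varepsilon_1|^4+4|\varepsilon_2|^2$, it remains to let $n\to\infty$ and then $c\to\infty$.
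\end{proof}

\begin{lemma}\label{edge}
Under Assumptions \ref{A1}--\ref{A3}, each neighborhood of $\calI$ contains the support of $F^{y_n,H_p}$ for all large $n$, and contains the spectrum of $\bB_n$ with probability tending to one.
\end{lemma}

\begin{proof}
Consider first a fixed law with a finite fourth moment, and $y>0$. Then the largest eigenvalue of $\bX_n\bX_n^*/n$ tends to $(1+\sqrt y)^2$ \citep{YBK88}, and for $y<1$ the smallest tends to $(1-\sqrt y)^2$ \citep{BY93}. Multiplying these eigenvalues by $\lambda_{\max}^{\bT}$ and $\lambda_{\min}^{\bT}$ gives upper and lower bounds for the spectrum of $\bB_n$, which proves the second claim in this case. Applied to $\bB^{[k]}$ as $k\to\infty$, the same bounds show that $F^{y_n,H_p}$ is supported in
\[
\big[\lambda_{\min}^{\bT}I_{(0,1)}(y_n)(1-\sqrt{y_n})^2,\ \lambda_{\max}^{\bT}(1+\sqrt{y_n})^2\big].
\]
This proves the first claim.

If the law depends on $n$, we use (1.9a) and (1.9b) of \citet{BS04}. They give the same upper and lower bounds in probability for standardized i.i.d.\ entries with bounded fourth moments and $|x_{ij}|\le\eta_n\sqrt n$, where $\eta_n\to0$. By uniform integrability, $\eta_n$ can be chosen so that $\eta_n^{-4}\E|x_{11}|^4I(|x_{11}|>\eta_n\sqrt n)\to0$. Truncation at this level changes $\bX_n$ with probability $o(1)$. Standardizing again changes $\bX_n/\sqrt n$ by a factor $1+o(1)$ and a matrix of norm $o(1)$.

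If $y=0$, only the upper bound is needed. It follows by adding rows to $\bX_n$ until the dimension ratio is an arbitrarily small positive number.
\end{proof}

\end{document}
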